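# THE BIT COST OF SAMPLE-SPECIFIC MEMORIZATION IN DIFFUSION DENOISERS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A diffusion denoiser memorizes a training sample, in the sample-specific sense, if it reconstructs most noisy copies of that sample to within the oracle denoising risk. A one-layer Transformer trained on $M$ Gaussian modes in dimension $d$ was recently shown to stop doing so at $N\asymp M\sqrt d$ samples. We ask how much information any denoiser must store in order to memorize in this sense. For every subexponential $N$, the answer is $\Theta(\sqrt d+\log N)$ nats per sample. When $\log N=o(\sqrt d)$, we determine the exact trade-off between storage and memorization rate for every fixed noise schedule, and attain it with an attention layer of polynomial size. In particular, no model with $O(Md)$ bits passes the threshold $M\sqrt d$, however it is trained. The term $\log N$ is an *address cost*: it arises because the denoiser is not told which sample its noisy input came from. We prove that this cost is unavoidable by constructing a small family of distributions that hits the neighborhood of every set of given Gaussian measure.

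## 1 INTRODUCTION

Diffusion models learn to remove noise from data (Ho et al., 2020), and they often do so better on training samples than on fresh ones. Anonymous (2027), called *the source paper* below, turns this into a definition. A sample is memorized if, with probability $1-\gamma$ over the noise, its reconstruction error is at most the oracle denoising risk. For a Transformer with $M$ learnable prototypes trained by gradient descent, the source paper locates the end of memorization at $N\asymp M\sqrt d$.

That result concerns one architecture and one algorithm. It leaves open whether a better learner of the same size could memorize many more samples. It also does not say how much a model that memorizes a sample knows about it. This leads to our question:

*How many bits must a denoiser store about its training set in order to memorize a given fraction of it?*

| Work | Notion of memorization | Models | Conclusion |
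|---|---|---|---|
| Buchanan et al. (2025) | Generation | Two surrogate denoisers | Crossover of losses |
| Pai et al. (2026) | Generation | General | Upper bound by model information |
| Source paper | Reconstruction | One trained Transformer | Threshold $M\sqrt d$ |
| This paper | Reconstruction | All denoisers | Matching bounds on storage |

Table 1: Results that relate model size or information to memorization.

### 1.1 Main Contributions

1. **An exact storage–memorization curve.** When $\log N=o(\sqrt d)$, we compute the best memorization rate attainable with $\kappa\sqrt d$ nats per sample.
2. **The optimal order for all subexponential sample sizes.** The cost is $\Theta(\sqrt d+\log N)$ nats per sample. The second term is needed even to recognize noisy training samples with a very small false-positive rate.
3. **An optimal mechanism.** A mask on a frozen multi-head attention layer attains both bounds. The mask is found in polynomial time, and the population risk stays within $o(1)$ of the oracle risk.

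### 1.2 Related Works

**Memorization in diffusion models.** Buchanan et al. (2025) and Pai et al. (2026) study whether generated samples copy the training set. The preprint *Information Required to Preserve Past Learning* (arXiv:2612.50215) computes a storage cost for Gaussian records queried at a critical, vanishing correlation. We work at fixed noise levels, with the source paper's criterion.

**Coding with side information.** Describing one sample to a decoder that holds a noisy copy is the problem of Wyner & Ziv (1976), and of Heegard & Berger (1985) for several noise levels. Second-order refinements include Le et al. (2014), Li & Li (2025) and Zhou (2026). Our price (2) has the layered form of the Heegard–Berger rate. Our construction adapts random binning and the block structure of sparse regression codes (Venkataramanan et al., 2019). In those problems the decoder knows which message belongs to its input, so there is no address cost.

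**Membership filters.** With noiseless queries, the storage per item need not grow with $N$ (Bloom, 1970; Guo & Li, 2026). Goswami et al. (2017) and Biton et al. (2026) prove lower bounds for proximity filters that must work on every dataset. Our lower bound holds for random Gaussian data and allows a constant fraction of the samples to be missed.

## 2 PROBLEM FORMULATION

**Data distribution.** We keep the source paper's model. The samples are $x_0^i=\mu_{Y_i}+\rho\xi_i$ for $i\in[N]$. The labels $Y_i$ are uniform on $[M]$, the $\xi_i$ have law $P=\mathcal N(0,I_d)$, all are independent, and $\mu_m^\top\mu_{m'}=d\delta_{mm'}$. The noisy input is $x_t=\sqrt{\bar\alpha_t}x_0+\sqrt{1-\bar\alpha_t}\,\epsilon$ with $\epsilon\sim P$.

We fix $\rho>0$, $\gamma\in(0,1/2)$ and a schedule $1>\bar\alpha_1>\dots>\bar\alpha_T>0$, and let $d\to\infty$. Both $N$ and $M\le d$ may depend on $d$. Put
$$v_t=\frac{1-\bar\alpha_t}{\bar\alpha_t\rho^2+1-\bar\alpha_t},\qquad v_0=0,\qquad u_t=1-v_t .$$
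The oracle denoiser is $\mathbb E[x_0\mid x_t,Y]$. Its risk per dimension, with loss $\frac12|\cdot|^2$, is $\beta_t=\rho^2v_t/2$.

**Learning model.** A denoiser is any measurable map $f:\mathbb R^d\times[T]\to\mathbb R^d$. A *model of $L$ nats* is a family $\mathcal F$ of at most $e^L$ denoisers. The family may depend on $N$ and on the distribution, but not on the samples. Training is any rule that picks a member of $\mathcal F$ after seeing the samples. For example, a network with $k$ trainable parameters of $p$ bits each is a model of $kp\log2$ nats.

**Memorization.** We apply the source paper's criterion at the oracle tolerance.

**Definition 1.** *A denoiser $f$ memorizes $x_0$ if*
$$\Pr_\epsilon\big(|f(x_t,t)-x_0|^2/(2d)\le\beta_t\big)\ge1-\gamma\quad\text{for every }t\in[T].\tag{1}$$
*The best memorization rate with $b$ nats per sample is*
$$\mathcal M_N^*(b)=\sup_{\log|\mathcal F|\le bN}\ \mathbb E\max_{f\in\mathcal F}\frac1N\#\{i: f\text{ memorizes }x_0^i\}.$$

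**Remark 1.** The choice $T=1$ gives memorization at a single time step, as in the source paper.

## 3 MAIN THEORETICAL RESULTS

Section 3.1 gives the exact curve, Section 3.2 the address cost, and Section 3.3 the mechanism.

The difficulty of a sample is measured by $g(\xi)=(|\xi|^2-d)/\sqrt{2d}$, which is asymptotically standard normal. Let $\Psi$ be the standard normal CDF, and set
$$w_t=\Psi^{-1}(1-\gamma)\sqrt{v_t^{-2}-1},\qquad a_t(g)=\sqrt2\,(g+w_t)_+ .$$
Define the *price* of a sample and its cumulative version by
$$J(g)=\frac12\sum_{t=1}^T(v_t-v_{t-1})\,a_t(g),\qquad \mathcal J(g)=\int_{-\infty}^gJ\,d\Psi.\tag{2}$$
The price vanishes exactly when $g\le-w_1$. Thus a fraction $r_0=\Psi(-w_1)$ of the samples is free.

### 3.1 The Storage–Memorization Curve

**Theorem 1.** *Let $\kappa>0$ and $g_\kappa=\sup\{g:\mathcal J(g)\le\kappa\}\in(-w_1,\infty]$.*

*(a) For every sequence $N=N(d)$, $\ \limsup\mathcal M_N^*(\kappa\sqrt d)\le\Psi(g_\kappa)$.*

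*(b) If $N\to\infty$ and $\log N=o(\sqrt d)$, then $\mathcal M_N^*(\kappa\sqrt d)\to\Psi(g_\kappa)$.*

An optimal model pays $J(g)\sqrt d$ nats for a sample, and takes the samples closest to their mode mean first.

**Size of the constant.** For $T=1$, $v_1=1/2$ and $\gamma=0.05$, we have $r_0\approx0.002$ and $\mathcal J(\infty)\approx1.01$. About $\sqrt d$ nats per sample therefore raise the rate from $0.2\%$ to $100\%$.

**Number of time steps.** Since $w_t\le\Psi^{-1}(1-\gamma)/v_t$,
$$\sqrt2\,J(g)\le g_++\Psi^{-1}(1-\gamma)\big(1+\log(1/v_1)\big).$$
This bound does not depend on $T$, and is logarithmic in the largest signal-to-noise ratio.

### 3.2 The Address Cost and Sample Complexity

The hypothesis $\log N=o(\sqrt d)$ cannot simply be dropped from Theorem 1(b).

**Theorem 2.** *Fix $r\in(r_0,1)$. There are constants $c,C>0$, depending only on $r,\gamma,\rho$ and the schedule, such that if $\log N=o(d)$, then for all large $d$*
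$$c(\sqrt d+\log N)\le\inf\{b:\mathcal M_N^*(b)\ge r\}\le C(\sqrt d+\log N).$$

**Corollary 1.** *Suppose $L/\sqrt d\to\infty$ and $\log L=o(d)$. The largest $N$ at which some model of $L$ nats attains a fixed rate $r\in(r_0,1)$ is $\Theta\big(L/(\sqrt d+\log L)\big)$. For $L\asymp Md$, it is $\Theta(M\sqrt d)$.*

The source paper's Transformer has $Md+T$ parameters. Its threshold thus has the best possible order for that many parameters of bounded precision. Allowing $O(\log d)$ bits per parameter gains at most a factor $O(\log d)$.

### 3.3 Memorization Mechanism: Masked Prototypes and Addresses

The upper bounds come from a layer whose heads use the source paper's Gaussian-kernel attention, with a bias. Its prototypes are random and frozen. Training only chooses which of them are active.

**Proposition 1.** *Fix $\bar g\in\mathbb R$ and a small $\eta>0$, and let $\log N=o(d)$. There is a random attention layer with $(Nd)^{O_\eta(1)}$ prototypes, and a polynomial-time rule for choosing its mask, with the following properties.*

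*(i) The expected memorized fraction is at least $\Psi(\bar g)-o(1)$.*

*(ii) Write $g_i=g(\xi_i)$. The part of the mask belonging to sample $i$ is specified by $T$ integers in $[0,d]$ and at most*
$$\sqrt d\,J(g_i)\mathbf 1\{g_i\le\bar g\}+C_{\bar g}\,\eta\sqrt d+C_\eta\log(Nd)$$
*further nats.*

*(iii) The expected squared error on a fresh sample exceeds that of the oracle denoiser by $o(1)$.*

The $\log N$ lower bound applies to every mechanism. For $s\in(0,1]$, define the noise operator $U_s\varphi(x)=\mathbb E\,\varphi(sx+\sqrt{1-s^2}\,\epsilon)$.

**Proposition 2.** *Fix $s,q\in(0,1)$, and let $b\le d$. Let $W$ be jointly distributed with $\xi_1,\dots,\xi_N$ and take at most $e^{bN}$ values. Suppose that tests $\chi_W:\mathbb R^d\to[0,1]$ satisfy*
$$\int\chi_W\,dP\le e^{-2\log^2d}\ \text{ for every value of }W,\qquad \mathbb E\,\frac1N\sum_iU_s\chi_W(\xi_i)\ge q.$$
*Then $\log N\le C_{s,q}(b+\log^2d)$ for all large $d$.*

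Such a test accepts a noisy training sample with probability at least $q$, and almost never accepts a fresh one. Without noise, a Bloom filter does this with $O(\log^2d)$ nats per sample for any $N$. With any fixed amount of noise, the storage per sample must grow like $\log N$.

### 3.4 Proof Idea, Technical Novelty, and Limitations

**Proof idea of Theorems 1 and 2.** We place all noisy copies of a sample on one Brownian path. A denoiser that beats the oracle predicts the direction of the next increment of this path. The probability of doing so gives the price $J$.

For the address cost, consider the law of a random training sample given the trained model. Its density is essentially at most $e^{O(b)}$, and it stays far from $P$ after noise is added. We build $\exp(e^{O(b)})$ tests, independent of the data, that detect every such law. If $N\ge e^{Cb}$, an independent Gaussian sample passes all these tests at once, which is a contradiction.

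**Technical Novelty.** The main new tool is the hitting lemma (Lemma 3). Polynomials of degree $b$ have up to $d^{\,b}$ coefficients, so a direct polynomial approximation would lose a factor of $\log d$. Instead, we follow a Langevin diffusion and encode its drift step by step, each time only with respect to the law already encoded. The Brownian viewpoint goes back to Föllmer (see Lehec, 2013). The eigenvalue count in Lemma 4 follows the ultracontractivity method of Davies & Simon (1984). Eldan (2018) has the related aim of describing a measure by simple pieces, but assumes low gradient complexity.

**Limitations and potential extensions.** We do not determine the constant in front of $\log N$. The schedule is fixed as $d$ grows. The optimal layer knows the mode means and is not trained by gradient descent. The results are asymptotic, and we report no experiments.

## 4 CONCLUSION

Sample-specific memorization costs order $\sqrt d$ nats per sample to beat the oracle, and order $\log N$ nats to find the sample. The first cost shows that $M\sqrt d$ is a storage limit shared by all models with $\Theta(Md)$ bits. Finding the sharp constant of the second cost is a natural next problem.

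## REFERENCES

- Anonymous. Finite-sample training, memorization, and generalization in Transformer DDPMs. ICLR submission, 2027.
- D. D. Biton, S. Hahiashvili, N. Keren, G. Einziger, R. Friedman. CapCover filter: Semantic approximate membership queries over embeddings. arXiv:2611.20132, 2026.
- B. Bloom. Space/time trade-offs in hash coding with allowable errors. *Commun. ACM*, 1970.
- S. Buchanan, D. Pai, Y. Ma, V. De Bortoli. On the edge of memorization in diffusion models. arXiv:2508.17689, 2025.
- W.-K. Chen, N. Dafnis, G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.*, 2015.
- E. B. Davies, B. Simon. Ultracontractivity and the heat kernel for Schrödinger operators and Dirichlet Laplacians. *J. Funct. Anal.*, 1984.
- R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *GAFA*, 2018.
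- M. Goswami, R. Pagh, F. Silvestri, J. Sivertsen. Distance sensitive Bloom filters without false negatives. *SODA*, 2017.
- A. Guo, J. Li. Hallucination is a consequence of space-optimality. arXiv:2602.00906, 2026.
- C. Heegard, T. Berger. Rate distortion when side information may be absent. *IEEE Trans. Inf. Theory*, 1985.
- J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. *NeurIPS*, 2020.
- S.-Q. Le, V. Tan, M. Motani. Second-order coding rates for conditional rate-distortion. arXiv:1410.2687, 2014.
- J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. IHP Probab. Stat.*, 2013.
- X. Li, C. T. Li. New second-order achievability bounds for coding with side information via type deviation convergence. arXiv:2510.20241, 2025.
- E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.
- D. Pai, D. Stancevic, Y. Ma, L. Ambrogioni. Information-theoretic scaling laws for generative diffusion training. arXiv:2610.33337, 2026.
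- G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.
- R. Venkataramanan, S. Tatikonda, A. Barron. Sparse regression codes. *Found. Trends Commun. Inf. Theory*, 2019.
- F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probab. Theory Relat. Fields*, 1997.
- A. Wyner, J. Ziv. The rate-distortion function for source coding with side information at the decoder. *IEEE Trans. Inf. Theory*, 1976.
- L. Zhou. Exact second-order asymptotics for the discrete Wyner–Ziv problem. arXiv:2610.11998, 2026.

Appendix A contains the tools and the statements of the lemmas. Appendix B derives the main results from them, and Appendix C proves the lemmas.

## A PRELIMINARIES

Throughout, $d$ is large. Integrals, densities and norms are taken with respect to $P$ unless stated otherwise. The operators $U_s$ are self-adjoint Markov operators, and $U_sU_{s'}=U_{ss'}$.

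**Normalization.** Within a given mode, $x_t$ is an invertible affine function of $B_{u_t}=u_t\xi+\sqrt{u_tv_t}\,\epsilon$. We may take $(B_u)_{u\le1}$ to be a standard Brownian motion with $B_1=\xi$. We subtract the mode mean from the output and divide by $\rho$. The oracle denoiser then becomes $B_{u_t}$, and the event in (1) becomes $|f(B_{u_t},t)-\xi|^2\le v_td$. Let $A_f$ be the set of $\xi$ memorized by a normalized denoiser $f$.

Put $D_t=|\xi-B_{u_t}|^2/v_t=v_t|\xi|^2+u_t|\epsilon|^2-2\sqrt{u_tv_t}\,\xi^\top\epsilon$. By the central limit theorem, conditionally on $\xi$ and uniformly over $|g(\xi)|\le G$ for any fixed $G$,
$$\frac{D_t-d}{\sqrt{2d}}=v_t\big(g(\xi)+Z_t\big),\qquad Z_t\Rightarrow\mathcal N(0,v_t^{-2}-1).\tag{3}$$
The $(1-\gamma)$-quantile of this limit is $w_t$.

**Standard facts.**

**(F1)** (Nelson, 1973.) $\|U_s\varphi\|_{1+s^{-2}}\le\|\varphi\|_2$.

**(F2)** (Chen et al., 2015, Theorem 1(ii), applied to indicators.) Let $\epsilon_1,\dots,\epsilon_T$ each have law $P$ and be jointly Gaussian, with joint covariance at least $\vartheta I$ for some $\vartheta>0$. Then $\Pr(\epsilon_t\in E_t\ \forall t)\ge\prod_tP(E_t)^{1/\vartheta}$.

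**(F3)** Let $|\omega|\le R$, and let $\zeta\sim P$ be independent of $(X,\omega)$. The density of $X+\omega+\sigma\zeta$ with respect to the law of $X+\sigma\zeta$ has second moment at most $e^{R^2/\sigma^2}$ under that law. This is a Gaussian computation given $(X,\omega)$, followed by data processing.

**(F4)** Let $W$ take at most $e^{bN}$ values, let $Y=(Y_i)$, and let $I$ be an independent uniform index. Since the $\xi_i$ are independent of each other and of $Y$, the mutual information satisfies
$$\mathrm I(\xi_I;W)\le\mathrm I(\xi_I;W,Y,I)=\frac1N\sum_i\mathrm I(\xi_i;W,Y)\le\frac1N\mathrm I(\xi_1,\dots,\xi_N;W\mid Y)\le b.$$

**Key lemmas.**

**Lemma 1.** *Fix $G>w_1$. The following hold uniformly in $f$.*

*(a) For each $g\in[-G,G]$, $\ P\big(A_f\cap\{g\le g(\xi)\le G\}\big)\le\exp\big(-\sqrt d\,(J(g)-o(1))\big)$.*

*(b) Let $\eta>0$ be small and $s^2=1-v_1/2$. There are constants $c,q>0$ and a function $\chi_f:\mathbb R^d\to[0,1]$ such that $\int\chi_f\le e^{-c\sqrt d}$, and $U_s\chi_f\ge q$ on $A_f\cap\{-w_1+2\eta\le g(\xi)\le G\}$.*

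**Lemma 2 (tests).** *Fix $s,m\in(0,1)$. Let $p_*=\log^2d$ and $p_*\le b\le d^2$. There is a family $\mathcal T$ of at most $\exp(e^{C_sb})$ functions $\psi$, each with $0\le\psi\le e^{C_sb}$ and $\int\psi\le1$, with the following property. If $0\le h\le e^b$ and $\int(U_sh-e^{p_*})_+\ge m$, then $\int\psi h\ge e^{p_*/5}/4$ for some $\psi\in\mathcal T$.*

**Lemma 3 (hitting).** *Let $\log^2d\le p\le d^3$ and $1/d\le\eta\le1$. There is a family of at most $\exp(e^{C\eta^{-6}p})$ probability densities $n$, each with $\int n^2\le e^{C\eta^{-4}p}$, with the following property. For every closed set $A$ with $P(A)\ge e^{-p}$, some member gives mass at least $1/2$ to $\{\operatorname{dist}(\cdot,A)\le\eta\sqrt p\}$. The constant $C$ is absolute.*

**Lemma 4 (nets).** *Let $1/(50d)\le\theta\le1/50$ and $\varepsilon=d^{-20}$, and put*
$$\mathcal G=\{U_{\cos\theta}V:\ V:\mathbb R^d\to\mathbb R^d,\ |V|\le1\}.$$
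*Let $X=x_*+\sigma\xi+\omega$, where $x_*$ is fixed, $\sigma\in[0,1]$, $\xi\sim P$, and $|\omega|\le\ell$. The vector $\omega$ may depend on $\xi$. Then $\mathcal G$ contains an $\varepsilon$-net of itself in $L^2(\operatorname{law}X)$ whose size $\mathsf N$ satisfies $\log\log\mathsf N\le C\theta^{-2}(\ell^2\theta^{-2}+\log^2d)$.*

## B PROOF OF MAIN THEOREMS

### B.1 Proof of Theorem 1

(a) Fix $G>w_1$, and let $F_f(\xi)=J(g(\xi))\mathbf 1\{\xi\in A_f,\ |g(\xi)|\le G\}$. Cut $[-G,G]$ into short intervals and apply Lemma 1(a) to each. Since $J$ is Lipschitz, this gives $\log\int e^{\sqrt dF_f}=o(\sqrt d)$ uniformly in $f$.

Let $W$ be the selected denoiser, and let $f$ be its normalization in mode $Y_I$. Apply the inequality $\mathbb E_QF\le\mathrm{KL}(Q\|P)+\log\int e^F$ to the law of $\xi_I$ given $(W,Y,I)$. By (F4), $\mathbb EF_f(\xi_I)\le\kappa+o(1)$.

We may assume $g_\kappa<\infty$. Take $g'>g_\kappa$, so that $J(g')>0$. Pointwise, with $g=g(\xi)$,
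$$\mathbf 1\{\xi\in A_f\}\le\mathbf 1\{|g|>G\}+\frac{F_f(\xi)}{J(g')}+\Big(1-\frac{J(g)}{J(g')}\Big)_+ .$$
The upper limit of the rate is therefore at most
$$2\Psi(-G)+\frac{\kappa-\mathcal J(g')}{J(g')}+\Psi(g').$$
The middle term is negative. Let $G\to\infty$ and $g'\downarrow g_\kappa$.

(b) Take $\bar g\in(-w_1,g_\kappa)$, so that $\mathcal J(\bar g)<\kappa$. Choose $\eta$ and $\kappa'$ with $\mathcal J(\bar g)+C_{\bar g}\eta<\kappa'<\kappa$. Let $\mathcal F$ consist of the masks in Proposition 1 whose further nats total at most $\kappa'N\sqrt d$. Then
$$\log|\mathcal F|\le TN\log(d+1)+\kappa'N\sqrt d\le\kappa N\sqrt d .$$
By (ii) and the law of large numbers, the chosen mask lies in $\mathcal F$ with probability $1-o(1)$. By (i) and averaging, some realization of the prototypes has rate at least $\Psi(\bar g)-o(1)$. Let $\bar g\uparrow g_\kappa$. ∎

### B.2 Proof of Theorem 2

For the upper bound, apply Proposition 1 with $\Psi(\bar g)>r$ and a fixed $\eta$. Every sample then costs $O(\sqrt d+\log N)$ nats.

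For the lower bound, fix $r'\in(r_0,r)$ and a model of $bN$ nats with rate at least $r'$. Since $\Psi(g_\kappa)\downarrow r_0$ as $\kappa\downarrow0$, Theorem 1(a) gives $b\ge c\sqrt d$. If $b>d$ there is nothing more to prove, so assume $b\le d$.

Choose $\eta$ and $G$ with $\Psi(-w_1+2\eta)+\Psi(-G)<r'$. In expectation, a fraction of the samples bounded away from zero is then memorized and satisfies $-w_1+2\eta\le g_i\le G$. Let $\chi_W$ be the maximum of the functions of Lemma 1(b) over the $M$ normalizations of the selected denoiser. Then $\int\chi_W\le Me^{-c\sqrt d}\le e^{-2\log^2d}$, and $\mathbb E\frac1N\sum_iU_s\chi_W(\xi_i)$ is bounded away from zero. Proposition 2 gives $\log N\le C(b+\log^2d)\le C'b$. ∎

### B.3 Proof of Corollary 1

Theorem 1(a) forces $N=O(L/\sqrt d)$, so $\log N=o(d)$ and Theorem 2 applies. Rate $r$ requires $N(\sqrt d+\log N)\le CL$, and is attainable when $N(\sqrt d+\log N)\le cL$. Solving for $N$ gives the claim. If $L\asymp Md\le d^2$, then $\log L=o(\sqrt d)$. ∎

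### B.4 Proof of Proposition 1

**The layer.** Take $\eta<u_T/4$. Set
$$\alpha=100\eta^{-2}\log(Nd),\qquad H_0=1+\lceil a_1(\bar g+\eta)\sqrt d/\alpha\rceil .$$
There are $H_0$ heads of each level $t\in[T]$. Each head has its own block of $n=\lfloor d/(TH_0)\rfloor$ coordinates. Since $H_0\alpha=o(d)$, we have $n/\alpha\to\infty$.

For each index $i$, a head of level $t$ holds $L_t$ lists of $K_t$ prototypes, where
$$K_t=\lceil e^{(u_t/2-2\eta)\alpha}\rceil,\qquad L_t=\lceil e^{(v_t/2+3\eta)\alpha}\rceil .$$
All prototypes are independent and uniform on the sphere of radius $\sqrt\alpha$ in the block.

On input $x_{t'}$, the denoiser first normalizes with the mode mean nearest to $x_{t'}/\sqrt{\bar\alpha_{t'}}$. This is the correct mean except with probability $Me^{-cd}$. A head of level $t\ge t'$ reads its block $y$ of $B_{u_{t'}}$ and outputs
$$\frac{\sum_{z\text{ active}}\pi_z\,z}{1+\sum_{z\text{ active}}\pi_z},\qquad \pi_z=\exp\big(z^\top y-u_{t'}\alpha/2-(u_t/2-\eta)\alpha\big).$$
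The denoiser returns $B_{u_{t'}}$ plus $v_{t'}$ times the sum of these outputs.

**The mask.** Put $a_{T+1}=0$. A sample with $g_i\le\bar g$ is entered in the first
$$H_{i,t}=\big\lceil\big(a_t(g_i+\eta)-a_{t+1}(g_i+\eta)\big)\sqrt d/\alpha\big\rceil$$
heads of level $t$. Other samples are entered nowhere. A prototype $z$ *matches* sample $i$ if $z^\top\xi_i\ge\alpha$. In each head where $i$ is entered, we activate the one list of index $i$ that contains its first match, or its first list if there is no match. This search takes polynomial time.

Given the integers $H_{i,t}$, naming the active lists takes $\sum_tH_{i,t}\log L_t$ nats. Summation by parts gives $\frac12\sum_tv_t(a_t-a_{t+1})=J$, which proves (ii).

**Behavior of one head.** Fix a sample $i$, a time $t'$ and a head of level $t\ge t'$. Write $u=u_{t'}$ and $v=v_{t'}$. Because $n\gg\log d$, except with probability $d^{-30}$ the block of $\xi_i$ has squared norm $n(1+o(1))$ and $|y|^2\le un(1+\eta/2)$. We work on this event.

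A uniform prototype matches with probability $e^{-(1/2+o(1))\alpha}$, since $1\ll\alpha\ll n$. As $K_tL_t\ge e^{(1/2+\eta)\alpha}$, a match exists except with probability $d^{-30}$.

For the first match, $z^\top y\ge u\alpha+\sqrt{uv}\,z^\top\epsilon\ge(u-\eta/2)\alpha$, except with probability $e^{-\eta^2\alpha/2}$. Since $u\ge u_t$, this gives $\pi_z\ge e^{\eta\alpha/2}$.

Next consider the remaining active prototypes. Those of other samples are independent of $y$, and are uniform by rotation invariance within the block. Those in the list of sample $i$ are uniform, or uniform conditioned on not matching, once we condition on $\xi_i$ and on the position of the first match. Their density with respect to the uniform law is therefore at most $2$. A uniform $z$ satisfies $\mathbb Ee^{z^\top y}\le e^{\alpha|y|^2/(2n)}$. Hence the expected total weight of the remaining prototypes is at most
$$2NK_t\,e^{\eta\alpha/4-(u_t/2-\eta)\alpha}\le4Ne^{-3\eta\alpha/4}\le d^{-50}.$$

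Apply Markov's inequality and a union bound over the at most $d$ heads. With probability $1-O(d^{-20})$, every head in use is within $d^{-2}$ of its target. The target is the matched prototype if $i$ is entered in that head, and $0$ otherwise.

**Reconstruction.** Let $-G\le g_i\le\bar g$, and let $\bar z$ be the sum of the targets at time $t'$. The blocks are orthogonal, so
$$\bar z^\top\xi_i\ge|\bar z|^2\ge a_{t'}(g_i+\eta)\sqrt d,\qquad |\bar z|^2=o(d).$$
Expanding the square gives
$$|\xi_i-B_u-v\bar z|^2/v\le D_{t'}-v|\bar z|^2+|\bar z^\top\epsilon| .$$
The last term is $o(\sqrt d)$ in probability. By (3), the right side is at most $d+v\sqrt{2d}\,(Z_{t'}-w_{t'}-\eta+o_P(1))$.

The event $Z_{t'}\le w_{t'}+\eta/2$ has limiting probability strictly above $1-\gamma$. By Markov's inequality, with probability $1-o(1)$ over the data and prototypes, the earlier exceptional events have probability $o(1)$ over $\epsilon$. So (1) holds for sample $i$ with probability $1-o(1)$. Letting $G\to\infty$ proves (i).

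For a fresh sample every target is $0$. The denoiser is then within $O(1/d)$ of the oracle except with probability $O(d^{-20})$, and it is always within $O(\sqrt d)$. The excess risk is the mean squared distance to the oracle, which proves (iii). ∎

### B.5 Proof of Proposition 2

Let $k_W$ be the density of $\xi_I$ given $W$. By (F4), $\mathbb E\int k_W(\log k_W)_+\le b+1$. Put
$$b'=4(b+1)/q+p_*,\qquad h_W=\min(k_W,e^{b'}).$$
Then $\mathbb E\int(k_W-h_W)\le q/4$, and so $\mathbb E\int\chi_W\,U_sh_W\ge3q/4$.

With probability at least $q/4$, we therefore have $\int\chi_WU_sh_W\ge q/2$. In that case
$$\int(U_sh_W-e^{p_*})_+\ge\int\chi_W\,(U_sh_W-e^{p_*})\ge q/2-e^{-p_*}\ge q/4 .$$
Lemma 2, with parameter $b'$, gives $\psi_W\in\mathcal T$ with $\int\psi_Wk_W\ge e^{p_*/5}/4$. For the other values of $W$, choose $\psi_W\in\mathcal T$ arbitrarily. Since $\psi_W$ does not depend on $I$,
$$\mathbb E\max_{\psi\in\mathcal T}\frac1N\sum_i\psi(\xi_i)\ge\mathbb E\,\psi_W(\xi_I)\ge\frac q{16}e^{p_*/5}.\tag{4}$$

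Let $H=e^{C_sb'}$. For each $\psi\in\mathcal T$, we have $\mathbb E\exp(\sum_i\psi(\xi_i)/H)\le e^{(e-1)N/H}$. By Jensen's inequality, the left side of (4) is at most $e-1+H\log|\mathcal T|/N$. The right side of (4) tends to infinity. Hence $N\le H\log|\mathcal T|\le e^{2C_sb'}$. ∎

## C PROOF OF KEY LEMMAS

### C.1 Proof of Lemma 1

(a) Fix $\eta>0$, and put $\tau_t=(a_t(g-\eta)\sqrt d)^{1/2}$. We consider only those $t$ with $\tau_t>0$. Let $e_t$ be the unit vector along $f(B_{u_t},t)-B_{u_t}$, or a fixed unit vector if this difference is zero. It is a function of $B_{u_t}$.

Condition on $\xi\in A_f$ with $g\le g(\xi)\le G$. By (3), $\Pr(Z_t\ge w_t-\eta)\ge\gamma+q_0$ for a constant $q_0>0$. With probability at least $q_0$, this event and the event in (1) both hold. In that case
$$v_t^2\tau_t^2\le|\xi-B_{u_t}|^2-|\xi-f(B_{u_t},t)|^2\le\big(e_t^\top(\xi-B_{u_t})\big)_+^2 ,$$
where the second step uses $2\lambda x-\lambda^2\le x_+^2$ for $\lambda\ge0$. So the event $E_t=\{e_t^\top(\xi-B_{u_t})\ge v_t\tau_t\}$ has conditional probability at least $q_0$.

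Given $\xi$, the vectors $(B_{u_t}-u_t\xi)/\sqrt{u_tv_t}$ have joint covariance $\Sigma\otimes I_d$. Here $\Sigma$ is the correlation matrix of a Brownian bridge at distinct interior times, so it is fixed and positive definite. By (F2), all the $E_t$ hold together with conditional probability at least some constant $2q_1>0$.

Put $X_t=e_t^\top(B_{u_{t-1}}-B_{u_t})$. Given $(\xi,B_{u_t})$, it is Gaussian with variance at most $1$ and mean $\frac{v_t-v_{t-1}}{v_t}e_t^\top(\xi-B_{u_t})$. For a large constant $C$, the event
$$X_t\ge(v_t-v_{t-1})\tau_t-C\quad\text{for all }t$$
therefore has conditional probability at least $q_1$.

Without conditioning, the $X_t$ are independent with laws $\mathcal N(0,v_t-v_{t-1})$, because each $e_t$ is known at the start of its increment. Chernoff's bound gives
$$q_1\,P\big(A_f\cap\{g\le g(\xi)\le G\}\big)\le\exp\Big(-\frac12\sum_t(v_t-v_{t-1})\tau_t^2+C\sum_t\tau_t\Big).$$
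The exponent is $-\sqrt d\,J(g-\eta)+O(d^{1/4})$. Since $\eta$ is arbitrary, (a) follows.

(b) Use the event $E_1$ above with $g=-w_1+2\eta$, so that $\tau_1^2=\eta\sqrt{2d}$. The time $s^2$ is the midpoint of $[u_1,1]$. Let
$$E=\{e_1^\top(B_{s^2}-B_{u_1})\ge v_1\tau_1/2\}.$$
Without conditioning, $\Pr(E)\le e^{-v_1\tau_1^2/4}$. On $E_1$, the increment has conditional mean at least $v_1\tau_1/2$ given $(\xi,B_{u_1})$. So $\Pr(E\mid\xi)\ge q_0/2$ on the stated set.

Define $\chi_f(y)=\Pr(E\mid B_{s^2}=sy)$. Then $\int\chi_f=\Pr(E)$, and the Markov property gives $U_s\chi_f(\xi)=\Pr(E\mid\xi)$. ∎

### C.2 Proof of Lemma 2

**Choosing a scale.** Put
$$s_k=s^{k/(k+1)},\qquad h_k=U_{s_k}h,\qquad p_k=2^{-k}b,\qquad \mathcal E_k=\int(h_k-e^{p_k})_+ .$$
Let $K=O(\log d)$ be the first index with $p_K\le p_*$. We have $\mathcal E_0=0$. Since $U_sh=U_{s/s_K}h_K$, Jensen's inequality gives $\mathcal E_K\ge m$. As $\sum_k(k+2)^{-2}<1$, some $k<K$ satisfies $\mathcal E_{k+1}-\mathcal E_k\ge m/(k+2)^2$.

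Write $p=p_k>p_*$, $\ s'=s_{k+1}/s_k$ and $\Delta=1-s'^2\ge c_s/(k+1)^2$. Let $\varphi=\min(h_ke^{-p},1)$. Then
$$h_{k+1}=e^pU_{s'}\varphi+U_{s'}(h_k-e^p)_+ ,$$
and so $\mathcal E_{k+1}-\mathcal E_k\le\int(e^pU_{s'}\varphi-e^{p/2})_+$. The closed set $A=\{U_{s'}\varphi\ge e^{-p/2}\}$ therefore has
$$P(A)\ge e^{-p}m/(k+2)^2\ge e^{-2p}.$$

**The density is large near $A$.** Apply Hölder's inequality, with exponents $3/2$ and $3$, to a Gaussian shift. Since $\varphi^{3/2}\le\varphi$, this gives a case of Wang's (1997) Harnack inequality:
$$U_{s'}\varphi(y)\le\big(U_{s'}\varphi(y')\big)^{2/3}e^{|y-y'|^2/\Delta}.$$
If $y'$ is within $\sqrt{\Delta p/30}$ of $A$, then $U_{s'}\varphi(y')\ge e^{-3p/4-p/20}$. Hence $h_{k+1}(y')\ge e^{p/5}$.

**The tests.** Apply Lemma 3 with parameters $2p$ and $\eta=\sqrt{\Delta/60}$. Let $H_k$ be its bound on $\int n^2$. For each density $n$ in the family, define
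$$\psi=U_{s_{k+1}}\min(n,4H_k).$$
Then $0\le\psi\le4H_k$ and $\int\psi\le1$. The truncation removes mass at most $1/4$. For the density that hits the neighborhood of $A$,
$$\int\psi h=\int\min(n,4H_k)\,h_{k+1}\ge e^{p/5}/4 .$$

Let $\mathcal T$ collect these tests over all $k<K$. It does not depend on $h$. Its size and range are as claimed, because $\eta^{-6}p\le C_s(k+1)^62^{-k}b\le C_s'b$. ∎

### C.3 Proof of Lemma 3

Put $\theta=\eta/50$, $U=U_{\cos\theta}$, $\ell=\sqrt p/\theta$ and $\varepsilon=d^{-20}$. Let $S$ be a multiple of $\varepsilon$ in $[3\log d,3\log d+1]$.

**Step 1: the family.** A *program* consists of a starting point $x_*$ and drifts $G_0,\dots,G_{S/\varepsilon-1}\in\mathcal G$. The point $x_*$ is taken from a fixed $\varepsilon$-net of the ball of radius $d^2$. The program defines a process by
$$d\tilde X_\tau=\big(-\tilde X_\tau+\ell G_j(\tilde X_{j\varepsilon})\big)d\tau+\sqrt2\,dB_\tau\quad\text{on }[j\varepsilon,(j+1)\varepsilon),\qquad\tilde X_0=x_* .$$
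Since $|G_j|\le1$, variation of constants gives
$$\tilde X_\tau=e^{-\tau}x_*+\sqrt{1-e^{-2\tau}}\,\xi+\omega,\qquad\xi\sim P,\quad|\omega|\le\ell .\tag{5}$$

The law of $\tilde X_{j\varepsilon}$ is determined by $x_*,G_0,\dots,G_{j-1}$. For each such history, fix a net given by Lemma 4 for this law, and require $G_j$ to belong to it. Each net has at most $\exp(e^{C\theta^{-6}p})$ members. There are polynomially many steps and $e^{O(d\log d)}$ starting points. So the number of programs obeys a bound of the same form.

The *output* of a program is $\cos\theta\,(\tilde X_S+e^{-S}\zeta')+\sin\theta\,\zeta$, with fresh $\zeta,\zeta'\sim P$. Let $n$ be its density. By (5), $\tilde X_S+e^{-S}\zeta'$ is a standard Gaussian vector plus a vector of norm at most $\ell+1$. Then (F3) gives
$$\int n^2\le e^{(\ell+1)^2\cot^2\theta}\le e^{C\theta^{-4}p}.$$
These densities form the family.

**Step 2: a diffusion that ends near $A$.** Let $F=\operatorname{dist}(\cdot,A)$. We use the Maurey–Pisier argument (Pisier, 1986). For independent $y,\zeta\sim P$, put $y_a=y\cos a+\zeta\sin a$. Then
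$$F(y_\theta)-F(y)=\int_0^\theta\nabla F(y_a)^\top\dot y_a\,da ,$$
where $\dot y_a\sim P$ is independent of $y_a$. Jensen's inequality gives $\mathbb Ee^{\lambda(F(y_\theta)-F(y))}\le e^{\lambda^2\theta^2/2}$.

Restrict to $y\in A$, where $F(y)=0$, and use Jensen's inequality again. Optimizing $\lambda$ gives $\mathbb E[UF(y)\mid y\in A]\le\theta\sqrt{2p}$. It follows that
$$\int e^{-\ell UF}\ge e^{-p-\ell\theta\sqrt{2p}}\ge e^{-3p}.$$
The probability measure $\pi\propto e^{-\ell UF}P$ thus satisfies $\pi(UF>4\theta\sqrt p)\le e^{-p}$. It also satisfies $\pi(|x|>d^2)\le e^{3p}P(|x|>d^2)=o(1)$.

The measure $\pi$ is stationary for the Langevin diffusion
$$dX_\tau=\big(-X_\tau+\ell G(X_\tau)\big)d\tau+\sqrt2\,dB_\tau,\qquad G=-\nabla UF=-\cos\theta\;U\nabla F\in\mathcal G .$$
Averaging over the starting point, we find $x_0$ with $|x_0|\le d^2$ such that
$$\Pr\big(UF(X_S)\le4\theta\sqrt p\ \big|\ X_0=x_0\big)\ge0.99 .$$
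Gaussian integration by parts shows that $G$ is $(2/\theta)$-Lipschitz.

**Step 3: a program that follows the diffusion.** Choose $x_*$ within $\varepsilon$ of $x_0$. Then choose each $G_j$ in turn from its net, within $\varepsilon$ of $G$ in $L^2(\operatorname{law}\tilde X_{j\varepsilon})$.

The process $X'_\tau=\tilde X_\tau+e^{-\tau}(x_0-x_*)$ starts at $x_0$ and has drift $-X'_\tau+\ell G_j(\tilde X_{j\varepsilon})$. Within a step, $\mathbb E|X'_\tau-\tilde X_{j\varepsilon}|^2\le Cd\varepsilon$. The two drifts differ by a bounded amount, so Girsanov's theorem applies. With $j=\lfloor\tau/\varepsilon\rfloor$, it gives
$$\mathrm{KL}(\operatorname{law}X'\,\|\operatorname{law}X)=\frac{\ell^2}4\int_0^S\mathbb E\big|G_j(\tilde X_{j\varepsilon})-G(X'_\tau)\big|^2d\tau\le CS\ell^2\big(\varepsilon^2+\theta^{-2}d\varepsilon\big).$$
This is $o(1)$, because $\ell^2\theta^{-2}=O(d^7)$. The expectation here is under the program's own law, which is the law for which the nets were built.

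The function $UF$ is $1$-Lipschitz. By Pinsker's inequality, $UF(\tilde X_S+e^{-S}\zeta')\le5\theta\sqrt p$ with probability at least $0.9$. This quantity is the conditional mean of $F$ at the output. By Markov's inequality, the output satisfies $F\le50\theta\sqrt p=\eta\sqrt p$ with probability at least $0.81$. ∎

### C.4 Proof of Lemma 4

**Step 1: reduction to a bounded density.** Split the noise in $U_{\cos\theta}$ into two equal parts. Let $X_1=\cos\theta\,X+2^{-1/2}\sin\theta\,\zeta$ and $\sigma_1^2=\sigma^2\cos^2\theta+\frac12\sin^2\theta$. Standardize by setting $\hat X=(X_1-x_*\cos\theta)/\sigma_1$. By (F3), $\hat X$ has a density $n$ with $\int n^2\le e^{2\ell^2\cot^2\theta}$.

For $V$ as in the lemma, $U_{\cos\theta}V(X)=\mathbb E[U_s\hat V(\hat X)\mid X]$. Here $\hat V$ is $V$ composed with a fixed invertible affine map, and
$$\Delta:=1-s^2=\frac{\frac12\sin^2\theta}{\sigma_1^2+\frac12\sin^2\theta}\ge\tfrac12\sin^2\theta .$$
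By Jensen's inequality, it suffices to find an $\varepsilon$-net of $\{U_s\hat V:|\hat V|\le1\}$ in $L^2(nP)$.

Put $H=1+16\varepsilon^{-2}\int n^2$ and $h=1+\min(n,H-1)$. Then $1\le h\le H$, $\int h\le2$ and $\int(n-h)_+\le\varepsilon^2/16$. Two functions in the class differ by at most $2$ at each point. So an $\varepsilon/2$-net in $L^2(hP)$, consisting of members of the class, is enough.

**Step 2: counting singular values.** Regard $\mathsf A=U_s$ as an operator from $L^2((U_sh)P)$ to $L^2(hP)$. It is a contraction, with adjoint $\mathsf A^*\varphi=U_s(h\varphi)/U_sh$. For $q\ge2$, Jensen's inequality gives $|\mathsf A^*\varphi|^{q/2}\le H\,U_s|\varphi|^{q/2}$. Since $1+s^{-2}\ge2+\Delta$, (F1) yields
$$\|\mathsf A^*\varphi\|_{q(1+\Delta/2)}\le H^{2/q}\|\varphi\|_q .$$

Let $\mathsf K=\mathsf A\mathsf A^*$ and $q_j=2(1+\Delta/2)^j$. The operator $U_s$ contracts every $L^q(P)$, and $\sum_j2/q_j\le3/\Delta$. Iterating the last inequality gives
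$$\|\mathsf A^*\mathsf K^{j-1}\varphi\|_{q_j}\le H^{3/\Delta}\|\varphi\|_{L^2(hP)} .$$
Choose $j=O(\Delta^{-1}\log d)$ so that $q=q_j\ge4d/\Delta$. The kernel of $U_s$ at $x$, with respect to $P$, is at most $\Delta^{-d/2}e^{|x|^2/2}$. Hence
$$|\mathsf K^j\varphi(x)|\le\big(\Delta^{-d/2}e^{|x|^2/2}\big)^{1/q}H^{3/\Delta}\|\varphi\|_{L^2(hP)} .$$
Square this bound and integrate against $hP$. Since $\Delta^{-d/q}\le2$ and $\int e^{|x|^2/q}\le2$, the Hilbert–Schmidt norm satisfies $\|\mathsf K^j\|_{\rm HS}^2\le4H^{7/\Delta}$. Therefore $\mathsf A$ has at most
$$D=4H^{7/\Delta}\delta^{-4j}$$
singular values larger than $\delta$.

**Step 3: the net.** Take $\delta=\varepsilon/(12\sqrt d)$. Each coordinate of $\hat V$ has norm at most $\sqrt2$ in $L^2((U_sh)P)$. Its image under $\mathsf A$ is thus within $\sqrt2\delta$ of a ball of radius $\sqrt2$ in a fixed space of dimension at most $D$. These images have a $3\delta$-net of size $(C/\delta)^D$.

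Taking products over the $d$ coordinates gives an $\varepsilon/4$-net. Moving its centers into the class gives an $\varepsilon/2$-net, of size $\mathsf N\le(C/\delta)^{dD}$. Finally,
$$\log\log\mathsf N\le C\Delta^{-1}(\log H+\log^2d)\le C\theta^{-2}(\ell^2\theta^{-2}+\log^2d).\qquad∎$$
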